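\documentclass[aps,onecolumn,nofootinbib,notitlepage]{revtex4}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\1}{\openone}
\newcommand{\ox}{\otimes}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\TT}{\mathbb T}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fd}{\mathfrak d}

\begin{document}

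\title{Second-Order Exponents of the Entanglement-Assisted\\ Reverse Shannon Theorem with a Mixed Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baghali Khanian and Leung found the entanglement-assisted rate for simulating a quantum channel on many copies of a mixed state shared with a reference. We ask how fast this rate is approached at a fixed error. For the usual channel simulation problem, the second-order term of the communication cost is of order $\sqrt n$ at block length $n$. We show that with a mixed reference it can be of order $n^\beta$ for every rational $\beta$ between $1/2$ and $1$, and that no other exponent above $1/2$ occurs. More precisely, for every finite-dimensional i.i.d.\ source and channel and every fixed infidelity in $(0,1)$, either the second-order term is $O(\sqrt n)$, or it is a saving of $n^{\beta+o(1)}$ qubits with a rational $\beta\in[1/2,1)$ that does not depend on the error. Every rational exponent above $1/2$ is attained by a three-outcome measurement with a classical reference, where the sender keeps part of the outcome. A two-outcome measurement of one qubit already gives $n^{3/4}$. Exponents above $1/2$ occur neither for pure sources nor in fully classical problems.
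\end{abstract}
\maketitle

\section{Introduction}

A reverse Shannon theorem gives the noiseless communication needed to reproduce the action of a noisy channel. The classical theorem appeared in \cite{BSST}, its version for measurements in \cite{Winter04}, and the quantum theorem in \cite{BDHSW,BCR}. In the classical model the simulation must preserve the correlations with a copy of the input, and in the quantum model it must preserve those with a purification. Baghali Khanian and Leung \cite{KL} joined the two by allowing any mixed state $\rho^{AR}$ of the input and a reference. (A classical problem with a noisy reference is also studied in \cite{HG}.) They defined a single-copy functional $a(\rho,\gamma)$ of the source and an error $\gamma$, and proved that $a(\rho,0)$ is the optimal qubit rate with free entanglement. Their converse uses the continuity of this functional at $\gamma=0$, which they obtain by compactness. It therefore gives no speed of convergence.

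In this paper we ask which speeds are possible. The known results suggest that, at a fixed error, the cost of $n$ copies should be $n\,a(\rho,0)+O(\sqrt n)$. Expansions of this kind hold for pure-state compression \cite{DL}, and for the simulation of classical \cite{CRBT} and quantum \cite{BC} channels on worst-case inputs. Unusual powers of $n$ do appear in coding over certain exceptional channels \cite{PPV,SF}, but those terms are smaller than $\sqrt n$. For a general mixed reference, the closest result we know is Kuroiwa's exponential strong converse for the identity channel \cite{Kuroiwa}.

We find that the second-order term can be much larger than $\sqrt n$, and we determine its possible exponents for finite-dimensional i.i.d.\ sources. Counting every term that is $O(\sqrt n)$ as having exponent $1/2$, \emph{the exponents that occur are exactly the rational numbers in $[1/2,1)$}. A term above order $\sqrt n$ is always a saving, and we find its leading dependence on the error. The classical and the pure-state models unified in \cite{KL} both have exponent $1/2$, so the new exponents belong to the sources that lie between them.

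A small example shows the mechanism. The sender receives $|0\rangle$ or $|+\rangle$, and the channel is a detector that never clicks on $|0\rangle$. If the reference records the preparation, the simulated detector can afford false clicks with probability of order $1/n$. If the record is noisy, false clicks with probability of order $n^{-1/2}$ are hidden by statistical fluctuations. A positive operator with a diagonal entry of order $n^{-1/2}$ can have an off-diagonal entry of order $n^{-1/4}$. The sender can therefore tilt the detector by this larger amount, which saves a number of qubits of order $n^{3/4}$.

This amplification by positivity is known in semidefinite programming \cite{Sturm}, and our examples use the standard semidefinite description of geometric means \cite{BTN}. To show that block codes gain no more than single-copy tilting, we use complex interpolation, as George, Berta and Tomamichel \cite{GBT} do for pure target states. The remaining task is to exclude irrational exponents. Convex optimization problems involving entropies can have such exponents, so this needs a separate argument. We rescale the asymptotic expansion of an optimal state by field automorphisms and obtain a contradiction with data processing.

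The paper is organized as follows. Section~\ref{sec:setup} defines the task. Section~\ref{sec:functional} relates its cost to $a(\rho,\gamma)$ at small $\gamma$. Section~\ref{sec:rational} proves that the exponent is rational, and Sec.~\ref{sec:examples} realizes each exponent. Section~\ref{sec:discussion} lists some open questions. The Appendix contains the proofs of the lemmas and the known results that we use.

\bigskip
\noindent\textbf{Notation.}
All Hilbert spaces are finite dimensional, and $|A|$ is the dimension of $A$. Logarithms are natural, so costs are converted to qubits by dividing by $\log 2$. We write $S$ for the von Neumann entropy, $I(A:B)=S(A)+S(B)-S(AB)$ for the mutual information, and $h_2$ for the binary entropy. The fidelity of positive operators is $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$. On states, $\sqrt{1-F}$ is a metric that channels do not increase, and $\|\rho-\xi\|_1\le2\sqrt{2(1-F(\rho,\xi))}$. Identity operators are often omitted, and $f\sim g$ means $f/g\to1$.

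\section{Setup}\label{sec:setup}

We use the assisted model of \cite{KL}. Fix a state $\rho^{AR}$ and a channel $\cN:A\to BK$, and let $\sigma^{BKR}=(\cN\ox\id)\rho^{AR}$. We restrict $A$ to the support of $\rho^A$ and put
\[
d=|A|,\qquad D=|A|\,|B|\,|K|.
\]
Alice holds the $A^n$ part of $\rho^{\ox n}$, and she shares with Bob a state on $A_0B_0$ of their choice. She applies a channel $A^nA_0\to MK^n$, keeps $K^n$, and sends $M$. Bob applies a channel $MB_0\to B^n$. If $\xi^{B^nK^nR^n}$ is the final state, the fidelity of the code is
\[
\cF_n=F\big(\sigma^{\ox n},\xi^{B^nK^nR^n}\big).
\]
For $0<\epsilon<1$, let $\cQ(n,\epsilon)$ be the least value of $\frac1n\log|M|$ among codes with $\cF_n\ge1-\epsilon$. The codes of \cite{KL} may also return entanglement. This does not affect $\cQ$, because discarding the returned systems cannot lower the fidelity. Throughout we write
\[
s=\log\frac1{1-\epsilon}.
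\]

Let $|\rho\rangle^{ARR'}$ purify the source, and let $P$ be the support of $\rho^{RR'}$. Then $|P|=d$ and $\rho^P$ is invertible. Let $\cT:P\to R$ be the trace over $R'$. As $\Lambda$ ranges over the channels $A\to BK$, the state $(\Lambda\ox\id)\proj\rho$ ranges over
\[
\cS=\{\tau^{BKP}\ge0:\ \tau^P=\rho^P\}.
\]
For a state $\tau^{BKP}$, define
\[
g(\tau)=1-F(\sigma,\cT\tau),\qquad h(\tau)=S(B)_\tau-S(BP)_\tau .
\]
Both functions are continuous and convex. On $\cS$ we have $I(B:P)_\tau=S(\rho^P)+h(\tau)$. The set $\cS_0=\{\tau\in\cS:g(\tau)=0\}$ is nonempty, since we may take $\Lambda=\cN$.

\section{The Rate Functional at Small Error}\label{sec:functional}

We first recall the functional of \cite{KL} and name the quantities that we study.

\begin{definition}\label{def:main}
For $\gamma\ge0$, let
\[
a(\rho,\gamma)=\min\Big\{\tfrac12I(B:P)_\tau:\ \tau\in\cS,\ g(\tau)\le\gamma\Big\},\qquad
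\Delta(\gamma)=a(\rho,0)-a(\rho,\gamma).
\]
The \emph{saving} at block length $n$ is
\[
\Sigma(n,\epsilon)=n\,a(\rho,0)-n\,\cQ(n,\epsilon).
\]
The \emph{second-order exponent} is the infimum of the numbers $b\ge\frac12$ with $\Sigma(n,\epsilon)=O(n^b)$.
\end{definition}

\begin{lemma}\label{lem:Delta}
The function $\Delta$ has the following properties, where all limits are as $\gamma\to0^+$.
\begin{enumerate}
\item It is concave and non-decreasing, and $\Delta(0)=0$.
\item $\Delta(\gamma)=O\big(\gamma^{4^{-D}}\log\frac1\gamma\big)$.
\item For every real $r$, the ratio $\Delta(\gamma)/\gamma^r$ has a limit in $[0,\infty]$.
\item Unless $\Delta$ vanishes identically, it has an \emph{index} $\alpha\in[4^{-D},1]$, meaning that
\[
\frac{\log\Delta(\gamma)}{\log\gamma}\to\alpha\qquad\text{and}\qquad
\frac{\Delta(\lambda\gamma)}{\Delta(\gamma)}\to\lambda^\alpha\quad\text{for all }\lambda>0 .
\]
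\end{enumerate}
\end{lemma}

The next lemma bounds the fidelity of an arbitrary block code by a single-copy expression.

\begin{lemma}\label{lem:fidelity}
For each source and channel there are constants $C\ge1$ and $\theta_0>0$ with the following property. For every $0<\theta\le\theta_0$ there is a state $\tau\in\cS$ such that all codes, of all block lengths $n$, satisfy
\[
\log\cF_n\le\theta\log|M|-n\Big[g(\tau)+\tfrac\theta2I(B:P)_\tau-C\theta\sqrt{g(\tau)}-C\theta^2\Big].
\]
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:Delta} and \ref{app:fidelity}. We now show that the cost is governed by the functional at an error of order $1/n$.

\begin{proposition}\label{prop:block}
For each source and channel there is a constant $C_1$, and for each $0<s'<s$ a constant $C_2$, such that for all $n$
\[
a\Big(\rho,\frac sn\Big)-C_1\sqrt{\frac sn}\ \le\ \cQ(n,\epsilon)\ \le\ a\Big(\rho,\frac{s'}n\Big)+\frac{C_2}{\sqrt n}.
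\]
The constant $C_1$ does not depend on $\epsilon$.
\end{proposition}

\begin{proof}
For the direct part, let $\tau\in\cS$ attain $a(\rho,s'/n)$. For $n>s'$, the fidelity of $(\cT\tau)^{\ox n}$ with $\sigma^{\ox n}$ is at least $(1-s'/n)^n$, which tends to $e^{-s'}>1-\epsilon$. By Lemma~\ref{lem:splitting}, a code with $\log|M|\le\frac n2I(B:P)_\tau+C_\eta\sqrt n$ produces $\tau^{\ox n}$ up to $\eta$ in trace norm, and $C_\eta$ does not depend on $\tau$. This error changes the fidelity by at most $\sqrt\eta$. A small fixed $\eta$ therefore gives the bound for large $n$. Enlarging $C_2$ covers the remaining $n$, since $\cQ\le\log|B|$.

For the converse, put $\gamma=s/n$. By convexity there is a $\mu\ge0$ with $a(\rho,\gamma')\ge a(\rho,\gamma)-\mu(\gamma'-\gamma)$ for all $\gamma'\ge0$. Define $\theta$ by
\[
\frac1\theta=\mu+\frac C{2\sqrt\gamma},
\]
so that $C\theta\le2\sqrt\gamma$. If $2\sqrt\gamma\le\theta_0$, we can apply Lemma~\ref{lem:fidelity}. Writing $g=g(\tau)$ and using $\log\cF_n\ge-s$, we obtain
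\begin{align*}
\cQ(n,\epsilon)&\ge a(\rho,g)+\frac{g-\gamma}\theta-C\sqrt g-C\theta\\
&\ge a(\rho,g)+\mu(g-\gamma)-C\sqrt\gamma-C\theta\\
&\ge a(\rho,\gamma)-(C+2)\sqrt\gamma .
\end{align*}
The second line uses $\sqrt g\le\sqrt\gamma+(g-\gamma)/(2\sqrt\gamma)$, and the third uses the choice of $\mu$. If $2\sqrt\gamma>\theta_0$, the claimed lower bound is negative once $C_1$ is large, because $a(\rho,\gamma)\le\log d$.
\end{proof}

\begin{remark}
At any fixed rate below $a(\rho,0)$, the lower bound and Lemma~\ref{lem:Delta} force $s/n$ to stay away from zero, so the fidelity decays exponentially. This extends the assisted strong converse of \cite{Kuroiwa} from the identity channel to every channel $A\to BK$.
\end{remark}

\section{Rationality of the Exponent}\label{sec:rational}

In this section we obtain the general form of the saving. We then evaluate the exponent for classical and pure sources.

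\begin{theorem}\label{thm:rational}
For every finite-dimensional source $\rho^{AR}$ and channel $\cN:A\to BK$, exactly one of the following holds.
\begin{enumerate}
\item For every $\epsilon\in(0,1)$, $\Sigma(n,\epsilon)=O(\sqrt n)$.
\item For every $\epsilon\in(0,1)$, $\Sigma(n,\epsilon)/\sqrt n\to+\infty$ and
\begin{equation}\label{eq:main}
\Sigma(n,\epsilon)\sim s^{1-\beta}\,n\,\Delta(1/n)=n^{\beta+o(1)},
\end{equation}
where $\beta$ is a rational number, independent of $\epsilon$, with $\frac12\le\beta\le1-4^{-D}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:block} gives
\[
n\Delta(s'/n)-O(\sqrt n)\le\Sigma(n,\epsilon)\le n\Delta(s/n)+O(\sqrt n).
\]
By Lemma~\ref{lem:Delta}, $\Delta(\gamma)/\sqrt\gamma$ has a limit. If the limit is finite, we are in the first case. Otherwise the index satisfies $\alpha\le\frac12$, and the $O(\sqrt n)$ terms are negligible. Dividing by $n\Delta(1/n)$, and letting first $n\to\infty$ and then $s'\to s$, we obtain Eq.~\eqref{eq:main} with $\beta=1-\alpha$. It remains to prove that $\alpha$ is rational.

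\medskip\noindent\emph{Step 1: an optimal state with a small gradient.}
Let $h_0=\min_{\cS_0}h$ and $\delta=2\Delta$, so that
\begin{equation}\label{eq:value}
\min\{h(\tau'):\tau'\in\cS,\ g(\tau')\le\gamma\}=h_0-\delta(\gamma).
\end{equation}
Concavity gives $\gamma=O(\delta(\gamma))$. Let $\pi=\1^{BK}\ox\rho^P/|BK|$, which is a positive definite element of $\cS$. For small $\gamma>0$, let $\tau$ be any minimizer of $h$ on
\[
\cK_\gamma=\{\tau'\in\cS:\ \tau'\ge\gamma^2\pi,\ g(\tau')\le\gamma\}.
\]
Mixing a state with a fraction $\gamma^2$ of $\pi$ raises $g$ by at most $\gamma^2$ and $h$ by at most $2\gamma^2\log d$. Apply this to an optimizer of Eq.~\eqref{eq:value} at error $\gamma-\gamma^2$, and use $\delta(\gamma-\gamma^2)\ge(1-\gamma)\delta(\gamma)$. This gives
\begin{equation}\label{eq:nearopt}
h_0-h(\tau)=(1+o(1))\,\delta(\gamma).
\end{equation}
Mixing an optimizer at error zero in the same way gives a state $\tau_0\in\cK_\gamma$ with $g(\tau_0)\le\gamma^2$ and $h(\tau_0)\le h(\tau)+2\delta(\gamma)$.

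The gradient of $h$ at $\tau$ is $G=\log\tau^{BP}-\log\tau^B$. It satisfies $\Tr G\tau=h(\tau)$ and $\|G\|=O(\log\frac1\gamma)$. We claim that, for every $\lambda\ge1$,
\begin{equation}\label{eq:sandwich}
h(\tau)-4\lambda\,\delta(\gamma)\le\Tr G\tau'\le h(\tau')
\qquad\text{if }\tau'\in\cS,\quad\tau'\ge\gamma^2\pi,\quad g(\tau')\le\lambda\gamma .
\end{equation}
The upper bound holds for all states $\tau'$. It is the data processing inequality for the relative entropy of $\tau'^{BP}$ and $\tau^{BP}$ under the trace over $P$. For the lower bound, note that $\tau''=\frac1{2\lambda}\tau'+(1-\frac1{2\lambda})\tau_0$ lies in the convex set $\cK_\gamma$. Optimality of $\tau$ gives $\Tr G\tau''\ge h(\tau)$. Together with $\Tr G\tau_0\le h(\tau_0)\le h(\tau)+2\delta(\gamma)$, this proves the claim.

\medskip\noindent\emph{Step 2: an infinitesimal error.}
We pass to the field $\TT$ of transseries, whose properties are listed in Theorem~\ref{thm:trans}. It contains a positive infinitesimal monomial $t$, and $\ell=\log(1/t)$ is also a monomial. In $\TT$, we write $O(y)$ for an element bounded in absolute value by some real multiple of $|y|$, and $o(y)$ for one bounded by every positive real multiple.

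Fix real values for $\lambda$ and for the constants and tolerances implicit in $O$ and $o$. Then each estimate in Step 1 and in part 4 of Lemma~\ref{lem:Delta} is a first-order statement about the real exponential field, valid for all $\gamma$ below a real threshold and for all minimizers $\tau$. Here matrix functions are expressed through spectral decompositions. These estimates therefore hold in $\TT$ at $\gamma=t$. Likewise Eq.~\eqref{eq:value} holds for all $\gamma\ge0$ in $\TT$, and a minimizer on $\cK_t$ exists. From now on $\tau$ is such a minimizer, with entries in $\TT[i]$, the matrix $G$ is its gradient, and $\delta=\delta(t)$.

For a monomial $\fm$, let $v(\fm)\in\RR$ be minus the coefficient of $\ell$ in $\log\fm$. Then $v(\fm\fm')=v(\fm)+v(\fm')$ and $v(t)=1$. Moreover,
\begin{equation}\label{eq:v}
\log\fm=(-v(\fm)+o(1))\,\ell\qquad\text{whenever }\log\fm=O(\ell).
\end{equation}
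For $y>0$ in $\TT$, let $v(y)$ be the value of $v$ on the leading monomial of $y$. Let $c\,\fd$ be the leading term of $\delta$, where $c>0$ is real. Part 4 of Lemma~\ref{lem:Delta} gives $v(\fd)=\alpha$.

\medskip\noindent\emph{Step 3: rescaling the monomials.}
For any $\QQ$-linear map $\chi:\RR\to\RR$, define
\[
\phi_\chi\Big(\sum_\fm c_\fm\,\fm\Big)=\sum_\fm c_\fm\,e^{\chi(v(\fm))}\,\fm .
\]
This is an automorphism of the ordered field $\TT$ that fixes $\RR$. We apply it entrywise to the real and imaginary parts of matrices. It preserves semialgebraic sets with real coefficients, such as $\cS$, and commutes with semialgebraic functions, such as $g$ and the ordered eigenvalues. Hence $\tau_\chi=\phi_\chi(\tau)$ satisfies
\begin{equation}\label{eq:feasible}
\tau_\chi\in\cS,\qquad g(\tau_\chi)\le e^{\chi(1)}t,\qquad\tau_\chi\ge e^{2\chi(1)}t^2\pi .
\end{equation}

Let $y>0$ satisfy $\log y=O(\ell)$, and let $\fm$ be its leading monomial. Every monomial $\fm'$ occurring in $\log\fm$ satisfies $1<\fm'\le\ell$, so $\log\fm'=o(\ell)$ and $v(\fm')=0$. Thus $\phi_\chi$ fixes $\log\fm$. It also commutes with real power series in an infinitesimal, so the series for the logarithm gives
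\[
\log\phi_\chi(y)=\phi_\chi(\log y)+\chi(v(y)).
\]
Write $h(\tau)=\sum_j\varsigma_j\,y_j\log y_j$, where the $y_j$ are the eigenvalues of $\tau^{BP}$ and $\tau^B$, and $\varsigma_j=\pm1$. Since $\tau\ge t^2\pi$, each $\log y_j$ is $O(\ell)$. Therefore
\begin{equation}\label{eq:k}
h(\tau_\chi)=\phi_\chi\big(h(\tau)+k_\chi\big),\qquad k_\chi=\sum_j\varsigma_j\,y_j\,\chi(v(y_j)).
\end{equation}

Optimality determines the leading part of $k_\chi$. By Eqs.~\eqref{eq:value} and \eqref{eq:feasible},
\[
h_0-h(\tau_\chi)\le\delta(e^{\chi(1)}t)=(e^{\alpha\chi(1)}+o(1))\,\delta .
\]
Apply $\phi_\chi^{-1}$, which multiplies $\delta$ by $e^{-\chi(\alpha)}+o(1)$, and use Eqs.~\eqref{eq:nearopt} and \eqref{eq:k}. With
\[
w_\chi=\chi(\alpha)-\alpha\chi(1),
\]
we get $k_\chi/\delta\ge1-e^{-w_\chi}+o(1)$. Replacing $\chi$ by $u\chi$ shows that $u\,k_\chi/\delta\ge1-e^{-uw_\chi}+o(1)$ for every real $u$. Taking small $u$ of both signs, we conclude that $k_\chi/\delta=w_\chi+o(1)$. Hence
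\begin{equation}\label{eq:hchi}
h(\tau_\chi)-h_0=\big(e^{\chi(\alpha)}(w_\chi-1)+o(1)\big)\,c\,\fd .
\end{equation}

\medskip\noindent\emph{Step 4: comparing one coefficient.}
Suppose that $\chi(1)\ge0$. By Eq.~\eqref{eq:feasible}, we may put $\tau'=\tau_\chi$ in Eq.~\eqref{eq:sandwich}. Thus $\Tr G\tau_\chi-h_0$ is at least $-O(\fd)$, and at most the right-hand side of Eq.~\eqref{eq:hchi}. It follows that no monomial larger than $\fd$ occurs in it, and that its coefficient of $\fd$ is at most $c\,e^{\chi(\alpha)}(w_\chi-1)$.

We can also compute this coefficient. Expand $G=\sum_\fm G_\fm\fm$ and $\tau=\sum_\fm\tau_\fm\fm$, with complex Hermitian matrices as coefficients. Since $\fd\ne1$, the coefficient is the finite sum
\[
\sum_{\fm\fm'=\fd}\Tr(G_\fm\tau_{\fm'})\,e^{\chi(\alpha)-\chi(v(\fm))}.
\]
We have $\tau=O(1)$ and $G=O(\ell)$, so every contributing $\fm$ satisfies $\fd\le\fm\le\ell$. By Eq.~\eqref{eq:v}, this implies $v(\fm)\ge0$. We have thus found real numbers $b_1,\dots,b_N$ and $v_1,\dots,v_N\ge0$, independent of $\chi$, such that
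\begin{equation}\label{eq:final}
\sum_{j=1}^Nb_j\,e^{-\chi(v_j)}\le c\,\big(\chi(\alpha)-\alpha\chi(1)-1\big)\qquad\text{whenever }\chi(1)\ge0 .
\end{equation}

Suppose now that $\alpha$ is irrational. Then there is a $\QQ$-linear map $\psi:\RR\to\RR$ with $\psi(1)=0$ and $\psi(\alpha)=-1$. Choose $\eta>0$ so small that $v_j+\eta\psi(v_j)\ge0$ for all $j$, which is possible because $\psi(0)=0$. Take $\chi(r)=u\,(r+\eta\psi(r))$ with $u>0$. The left-hand side of Eq.~\eqref{eq:final} is then at least $-\sum_j|b_j|$, while the right-hand side equals $-c(u\eta+1)$. For large $u$ this is a contradiction.
\end{proof}

\begin{remark}
Convexity alone would not give rationality. For any real $0<\alpha<1$, the function $\alpha z\log(z/\gamma)+(1-\alpha)z\log z$ is jointly convex, and its minimum over $z>0$ is $-\gamma^\alpha/e$. Its gradient at the minimizer grows like a power of $1/\gamma$. The gradient of the conditional entropy in Step 1 grows only logarithmically, and this is what gives $v_j\ge0$.
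\end{remark}

The first two cases below are the quantum and classical sources of \cite{BDHSW}.

\begin{proposition}\label{prop:extreme}
In each of the following cases $\Sigma(n,\epsilon)=O(\sqrt n\log n)$, so the second-order exponent is $\frac12$.
\begin{enumerate}
\item The source is pure.
\item The source is $\sum_xp_x\proj x^A\ox\proj x^R$.
\item There are bases of $A$, $R$, $B$ and $K$ in which both $\rho^{AR}$ and $\sigma^{BKR}$ are diagonal.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to show that some optimizer $\tau$ of $a(\rho,\gamma)$ is within $O(\sqrt\gamma)$ of $\cS_0$. Lemma~\ref{lem:AFW} then gives $\Delta(\gamma)=O(\sqrt\gamma\log\frac1\gamma)$, and Proposition~\ref{prop:block} applies. We always have $\|\cT\tau-\sigma\|_1=O(\sqrt\gamma)$, which settles the first case because $\cT$ is then injective.

In the other two cases, dephasing $A$ leaves $\rho^{AR}$ unchanged, and it acts on $\tau^{BKP}$ as a dephasing of $P$. It therefore preserves $g$ and does not increase $I(B:P)$. In the second case, $\cT$ is injective on operators dephased in this way. In the third case we may dephase $B$ and $K$ as well. The diagonal elements of $\cS_0$ form a nonempty polytope, and we apply Hoffman's bound from Theorem~\ref{thm:sturm}.
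\end{proof}

\section{Measurements with a Prescribed Exponent}\label{sec:examples}

In this section we show that every rational exponent occurs. We use Alice's output $K$ to impose positivity constraints, which is convenient because $K$ enters the fidelity but not the mutual information.

\begin{theorem}\label{thm:every}
Let $\beta\in(\frac12,1)$ be rational, and write $2(1-\beta)=p/q$ with integers $0<p<q$. There are a source with a classical reference and $|A|\le8\lceil\log_2q\rceil+3$, a three-outcome measurement channel with $|B|=|K|=2$, and a constant $c>0$, such that for every $\epsilon\in(0,1)$
\[
n\,\cQ(n,\epsilon)=n\,a(\rho,0)-(c+o(1))\Big(\log\frac1{1-\epsilon}\Big)^{1-\beta}n^\beta .
\]
\end{theorem}

\begin{proof}
\emph{A matrix inequality.} We start from the usual tree of geometric means \cite{BTN}. Let $m=\lceil\log_2q\rceil$, and take the complete binary tree of depth $m$. From left to right, label $p$ leaves by $0$, the next $q-p$ by $\frac14$, and the last $2^m-q$ by a real variable $y$. Call a vertex \emph{mixed} if at least two different labels occur below it. The root is mixed. Each level has at most two mixed vertices, so there are at most $2m$ in total.

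Assign a value $z_v$ to each vertex. A vertex that is not mixed gets the common label of its leaves. The root gets $y$, and every other mixed vertex gets its own real variable $x_v$. If $v0$ and $v1$ are the children of $v$, put
\[
L(x,y)=\bigoplus_{v\text{ mixed}}\begin{pmatrix}z_{v0}&z_v\\ z_v&z_{v1}\end{pmatrix}=L_0+X(x,y).
\]
Here $X$ is linear, and $L_0$ is diagonal with entries in $\{0,\frac14\}$. We need two facts about small $\eta\ge0$.
\begin{enumerate}
\item[(i)] If $L(x,y)\ge-\eta\1$, then $|y|\le C\eta^{p/q}$, where $C$ depends only on $q$.
\item[(ii)] For $y=4^{p/q-1}\eta^{p/q}$ there is an $x$, tending to $0$ with $\eta$, such that $L(x,y)\ge-\eta\1$.
\end{enumerate}
For (i), it suffices to treat $\eta>0$. Put $\hat z=\max(|z|,\eta)$. At a mixed vertex we have $z_v^2\le(z_{v0}+\eta)(z_{v1}+\eta)$, so $\hat z_v\le2\sqrt{\hat z_{v0}\hat z_{v1}}$. This holds trivially at the other internal vertices. Iterating from the root gives $\hat y^{2^m}\le2^{m2^m}\eta^p\,\hat y^{2^m-q}$, which is (i).

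For (ii), replace the label $0$ by $\eta$, and let each $x_v$ be the geometric mean of the leaves below $v$. By the choice of $y$, the mean at the root is $y$. Every block is then positive of rank one, and the replacement changed only diagonal entries, each by $\eta$. Finally $x_v\to0$, because every mixed vertex has a leaf labelled $\eta$ or $y$.

\medskip\noindent\emph{The source and the channel.} Let $U$ be the real linear space of the traceless matrices
\[
W(x,x',y)=X(x,y)\oplus X(x',y)\oplus\big(-\Tr X(x,y)-\Tr X(x',y)\big)\oplus\diag(y,-y).
\]
They have size $d\le8m+3$. With the same four blocks, define a measurement by
\begin{align*}
E_1&=L_0\oplus(\tfrac12\1-L_0)\oplus\tfrac14\oplus\diag(\tfrac18,\tfrac38),\\
E_2&=(\tfrac12\1-L_0)\oplus L_0\oplus\tfrac14\oplus\diag(\tfrac18,\tfrac38),\\
E_3&=\tfrac12\1\oplus\tfrac12\1\oplus\tfrac12\oplus\diag(\tfrac34,\tfrac14).
\end{align*}
The channel $\cN$ writes the outcomes $1,2,3$ into $BK$ as $00,01,10$. Thus Bob learns whether the outcome is $3$.

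Choose a basis $H_1,\dots,H_J$ of the traceless Hermitian matrices orthogonal to $U$, with $\|H_j\|\le\frac12$, and let
\[
\rho^{AR}=\frac1{2Jd}\sum_{j,\pm}(\1\pm H_j)\ox\proj{j,\pm}.
\]
Then $\rho^A=\1/d$, and the states of the ensemble span $U^\perp$. Each of the three outcomes has positive probability for each value of $R$.

In computing $a(\rho,\gamma)$, we may measure $BK$ in the computational basis and replace $11$ by $10$. This fixes $\sigma$, and on $BP$ it only dephases $B$, so it increases neither $g$ nor $I(B:P)$. It is therefore enough to consider measurements $(T_1,T_2,T_3)$. For these,
\[
I(B:P)=f(T_3),\qquad f(T)=h_2\Big(\frac{\Tr T}d\Big)-\frac1d\Tr h_2(T).
\]
The function $f$ is convex, because $h$ is, and it is smooth near $E_3$. Since $\Tr E_3=d/2$, its gradient there is
\begin{equation}\label{eq:gradient}
\nabla f(E_3)=\frac{\log3}d\,\big(0\oplus0\oplus0\oplus\diag(1,-1)\big).
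\end{equation}

\medskip\noindent\emph{The direct part.} Take $x$ and $y$ from (ii), and set
\[
T_1=E_1+W(x,0,y)+\eta\1,\qquad T_2=E_2-W(x,0,0),\qquad T_3=E_3-W(0,0,y)-\eta\1 .
\]
These operators sum to $\1$. The first block of $T_1$ is positive by (ii), and the second block of $T_2$ is $L_0$. All other blocks are small perturbations of positive definite matrices. So this is a measurement for small $\eta$.

The terms in $U$ do not affect the joint distribution of the outcome and $R$, which therefore changes by $O(\eta)$. The target probabilities are positive, so $g=O(\eta^2)$. On the other hand, Eq.~\eqref{eq:gradient} gives
\[
f(T_3)=f(E_3)-\frac{2\log3}d\,y+O(y^2+\eta).
\]
Take $\eta$ to be a small multiple of $\sqrt\gamma$. Since $p/q<1$, we obtain $2a(\rho,\gamma)\le f(E_3)-c'\gamma^{1-\beta}$ for small $\gamma$, with $c'>0$.

\medskip\noindent\emph{The converse.} Let $(T_i)$ be any measurement with $g\le\gamma$. Its joint distribution with $R$ is within $O(\sqrt\gamma)$ of the target. Since the ensemble spans $U^\perp$,
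\[
T_i=E_i+W(x_i,x_i',y_i)+O(\sqrt\gamma),\qquad i=1,2.
\]
Positivity of the first block of $T_1$ and of the second block of $T_2$ bounds $L(x_1,y_1)$ and $L(x_2',y_2)$ below by $-O(\sqrt\gamma)\1$. By (i), $y_1$ and $y_2$ are $O(\gamma^{1-\beta})$, and hence so is the last block of $T_3-E_3$. Convexity and Eq.~\eqref{eq:gradient} give $f(T_3)\ge f(E_3)-O(\gamma^{1-\beta})$. At $\gamma=0$ this shows that $2a(\rho,0)=f(E_3)$.

Thus $\Delta(\gamma)/\gamma^{1-\beta}$ lies between two positive constants for small $\gamma$. By Lemma~\ref{lem:Delta} it converges to some $c>0$, and Eq.~\eqref{eq:main} completes the proof.
\end{proof}

An exponent above $\frac12$ requires neither a large input nor an output at Alice's side. We now work out the example from the introduction.

\begin{proposition}\label{prop:qubit}
Let $A$ be a qubit prepared in $|0\rangle$ or $|+\rangle$ with equal probabilities. Let $R$ be a bit that records the preparation and is flipped with probability $0<p<\frac12$. Let $K$ be trivial, and let $\cN$ be the measurement $\{\lambda\proj1,\,\1-\lambda\proj1\}$ with $0<\lambda\le1$. Put
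\[
\kappa=\frac{\sqrt{8\lambda p(1-p)\big(1-\lambda p(1-p)\big)}}{1-2p},\qquad
\mu_\pm=\frac{4-\lambda\pm\sqrt{8+\lambda^2}}8 .
\]
Then, for every $\epsilon\in(0,1)$,
\[
\Sigma(n,\epsilon)\sim
\begin{cases}
\dfrac{\sqrt{\lambda\kappa}}8\,\dfrac{\log(\mu_+/\mu_-)}{\mu_+-\mu_-}\;s^{1/4}n^{3/4}&\text{if }\lambda<1,\\[2ex]
\dfrac{\sqrt\kappa}{24}\;s^{1/4}n^{3/4}\log n&\text{if }\lambda=1.
\end{cases}
\]
For $p=0$, the second-order exponent is $\frac12$.
\end{proposition}

\begin{proof}
As before, it suffices to consider measurements $\{T,\1-T\}$. Write
\[
T=\begin{pmatrix}x&z\\ \bar z&y\end{pmatrix},\qquad w=\langle+|T|+\rangle=\frac{x+y}2+\operatorname{Re}z .
\]
Given $R=0$ and $R=1$, the target click probabilities are $q_0=p\lambda/2$ and $q_1=(1-p)\lambda/2$. If those of $T$ are $q_j+\delta_j$, then
\[
g=\frac{1+o(1)}{16}\sum_{j=0,1}\frac{\delta_j^2}{q_j(1-q_j)},\qquad x=\frac{(1-p)\delta_0-p\delta_1}{1-2p}.
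\]
Hence $g\le\gamma$ implies $w=\lambda/2+O(\sqrt\gamma)$. By the Cauchy--Schwarz inequality, the largest $x$ allowed by this constraint on $(\delta_0,\delta_1)$ is $(\kappa+o(1))\sqrt\gamma$. Since $|z|^2\le xy$, we get $y\to\lambda$ and
\[
\operatorname{Re}z\le(1+o(1))\sqrt{\lambda\kappa}\,\gamma^{1/4}.
\]
This bound is attained by taking the extremal pair $(x,w)$ and $T=\proj\varphi$, with $|\varphi\rangle=\sqrt x\,|0\rangle+(\sqrt{2w}-\sqrt x)|1\rangle$. Indeed, $\Tr T=2w-2z<\lambda\le1$ for small $\gamma$. At $\gamma=0$ the only possibility is $T=\lambda\proj1$.

For a positive $2\times2$ matrix $Y$ with trace $b$ and determinant $r$, let $\Psi(b,r)=b\,S(Y/b)$. Since $\det\rho^A=\frac18$,
\[
I(B:P)=S(\rho^A)-\Psi\Big(\Tr\rho^AT,\frac{\det T}8\Big)-\Psi\Big(1-\Tr\rho^AT,\frac{\det(\1-T)}8\Big).
\]
Here $\Tr\rho^AT=\lambda/4+O(\sqrt\gamma)$ and $\det T=O(\sqrt\gamma)$, so the first $\Psi$ term is $O(\sqrt\gamma\log\frac1\gamma)$. Moreover,
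\[
\det(\1-T)=1-\lambda+2\operatorname{Re}z+O(\sqrt\gamma).
\]
The function $\Psi$ increases with $r$. If $\lambda<1$, the eigenvalues at $(b,r)=(1-\frac\lambda4,\frac{1-\lambda}8)$ are $\mu_\pm>0$, and there $\partial_r\Psi=\log(\mu_+/\mu_-)/(\mu_+-\mu_-)$. This gives $\Delta(\gamma)\sim\frac18\,\partial_r\Psi\,\sqrt{\lambda\kappa}\,\gamma^{1/4}$. If $\lambda=1$, we use $\Psi(b,r)\sim\frac43r\log\frac1r$ as $(b,r)\to(\frac34,0)$, which gives $\Delta(\gamma)\sim\frac{\sqrt\kappa}{24}\gamma^{1/4}\log\frac1\gamma$. Both formulas now follow from Eq.~\eqref{eq:main}.

If $p=0$, then $1-g\le\frac12\sqrt{1-x}+\frac12$, so $x\le4\gamma$ and $z=O(\sqrt\gamma)$. The same expression for $I(B:P)$ then gives $\Delta(\gamma)=O(\sqrt\gamma\log\frac1\gamma)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined the second-order exponents of entanglement-assisted channel simulation on finite-dimensional mixed sources at a fixed error. By Theorems~\ref{thm:rational} and \ref{thm:every} and Proposition~\ref{prop:extreme}, they form the set $\QQ\cap[\frac12,1)$. The exponent detects features of the reference that the rate does not. In Proposition~\ref{prop:qubit}, the rate is the same for all $0\le p<\frac12$, but any positive $p$ changes the exponent from $\frac12$ to $\frac34$.

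The convergence can be very slow. Taking $p/q=2^{-m}$ in Theorem~\ref{thm:every} gives $1-\beta=2^{-m-1}$ with $D\le32m+12$. So the exponential dependence on $D$ in the bound $1-\beta\ge4^{-D}$ is necessary. For these sources, halving the gap between $\cQ(n,\epsilon)$ and $a(\rho,0)$ asymptotically requires multiplying $n$ by $2^{2^{m+1}}$.

Several questions remain. We do not determine the coefficient of $\sqrt n$ in the first case of Theorem~\ref{thm:rational}. The factor $n^{o(1)}$ in Eq.~\eqref{eq:main} can be a constant or a logarithm, and we have not classified the possibilities. We also do not know which exponents occur when $K$ is trivial. Finally, one can ask the same question without entanglement, where the functional $u(\rho,\gamma)$ of \cite{KL} is regularized and our reduction to one copy does not apply.

\appendix

\section{Proof of Lemma~\ref{lem:Delta}}\label{app:Delta}

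\begin{enumerate}
\item This follows from the convexity of $g$, $h$ and $\cS$, and was observed in \cite{KL}.

\item The set $\cS_0$ is the intersection of the positive cone with the affine space $\{\tau:\tau^P=\rho^P,\ \cT\tau=\sigma\}$. A state $\tau\in\cS$ with $g(\tau)\le\gamma$ is within $O(\sqrt\gamma)$ of this affine space. Represent Hermitian matrices of size $D$ by real symmetric matrices of size $2D$. By Theorem~\ref{thm:sturm}, $\tau$ is within $O(\gamma^{4^{-D}})$ of $\cS_0$. Now apply Lemma~\ref{lem:AFW}.

\item The function $g$ and the eigenvalues of a Hermitian matrix are semialgebraic. Hence $\Delta(\gamma)$ and $\Delta(\gamma)/\gamma^r$ are definable in the real exponential field, and Theorem~\ref{thm:omin} gives the limit.

\item If $\Delta$ is not identically zero, part 1 shows that it is positive for $\gamma>0$. By Theorem~\ref{thm:omin}, it is continuously differentiable for small $\gamma>0$, and $\gamma\Delta'(\gamma)/\Delta(\gamma)$ has a limit $\alpha$. Concavity gives $0\le\alpha\le1$. Integrating this ratio with respect to $\log\gamma$ gives both stated limits. Part 2 then gives $\alpha\ge4^{-D}$.\hfill\qedsymbol
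\end{enumerate}

\section{Proof of Lemma~\ref{lem:fidelity}}\label{app:fidelity}

The proof interpolates between the normalization of a code and its communication constraint, in the spirit of \cite{GBT}. We use duality to pass from one copy to many, as in the multiplicativity of the fidelity of recovery \cite{BT}. In this appendix $\rho$ stands for $\rho^P$, and $0<\theta<\frac12$.

\medskip\noindent\emph{Test operators.} Let $\xi^{B^nK^nP^n}$ be the output of a code on the purified source. Then
\begin{equation}\label{eq:code}
\xi^{P^n}=\rho^{\ox n},\qquad\xi^{B^nP^n}\le|M|^2\,\zeta^{B^n}\ox\rho^{\ox n}
\end{equation}
for some state $\zeta$. Indeed, every positive operator satisfies $Y^{MC}\le|M|\,\1^M\ox Y^C$. We apply this before the decoding with $C=B_0P^n$, whose marginal is still a product, and then apply the decoder.

For invertible states $\mu^{BP}$ and $\nu^P$, define
\[
V_{\mu,\nu}(z)=(\mu^{BP})^{z/2}(\mu^B)^{-z/2}\,\nu^{(1-z)/2}\rho^{-1/2},\qquad
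W_{\mu,\nu}=V_{\mu,\nu}(\theta)^\dagger V_{\mu,\nu}(\theta),
\]
as operators on $BKP$. Let $V(z)=\bigotimes_{j=1}^nV_{\mu_j,\nu_j}(z)$. If $\operatorname{Re}z=0$, the powers of $\mu_j$ are unitary, and the first relation in Eq.~\eqref{eq:code} gives $\|V(z)\sqrt\xi\|_2^2=1$. If $\operatorname{Re}z=1$, the powers of $\nu_j$ are unitary. With $\mu=\bigotimes_j\mu_j$, the second relation then gives
\[
\|V(z)\sqrt\xi\|_2^2\le|M|^2\Tr\Big[\mu^{B^nP^n}(\mu^{B^n})^{-z/2}\,\zeta\,(\mu^{B^n})^{-\bar z/2}\Big]=|M|^2 .
\]
The function $V(z)\sqrt\xi$ is analytic and bounded on the strip between these lines. By Hadamard's three-lines theorem, $\Tr[\xi\bigotimes_jW_{\mu_j,\nu_j}]\le|M|^{2\theta}$. Let $\cW$ be the closed convex hull of the operators $W_{\mu,\nu}$. By multilinearity,
\begin{equation}\label{eq:test}
\Tr\xi W^{\ox n}\le|M|^{2\theta}\qquad\text{for all }W\in\cW .
\end{equation}
Operator monotonicity and $\mu^{BP}\le d\,\mu^B\ox\1$ give
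\begin{equation}\label{eq:Wbound}
W_{\mu,\nu}\le d^\theta\rho^{-1/2}\nu^{1-\theta}\rho^{-1/2},
\end{equation}
so $\cW$ is compact.

\medskip\noindent\emph{Reduction to one copy.} For $X^{BKP}\ge0$, put $N(X)=\max_{W\in\cW}\Tr XW$, and let
\[
\Gamma=\max\{F(\sigma,\cT X)^2:\ X\ge0,\ N(X)\le1\}.
\]
The feasible set is compact, because $\cW$ contains positive definite operators. Alberti's formula \cite[Theorem 3.19]{Watrous} states that $F(\sigma,Y)^2$ is the infimum of $\Tr YZ$ over the convex set $\{Z>0:\Tr\sigma Z^{-1}\le1\}$.

Let $\Gamma'>\Gamma$. By the minimax theorem, there is one $Z$ in this set with $\Tr X\cT^\dagger(Z)\le\Gamma'N(X)$ for all $X\ge0$. A second use of the minimax theorem, over states $X$ and $W\in\cW$, gives a $W\in\cW$ with $0\le\cT^\dagger(Z)\le\Gamma'W$. Therefore
\[
\cF_n^2\le\Tr\xi\,\cT^\dagger(Z)^{\ox n}\le\Gamma'^{\,n}\Tr\xi W^{\ox n}\le\Gamma'^{\,n}|M|^{2\theta},
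\]
where the first step is Alberti's formula with $Z^{\ox n}$, and the last is Eq.~\eqref{eq:test}. Letting $\Gamma'\to\Gamma$, we get
\begin{equation}\label{eq:Gamma}
\log\cF_n\le\theta\log|M|+\frac n2\log\Gamma .
\end{equation}

\medskip\noindent\emph{Estimate of $\Gamma$.} Let $X=b\,\omega$ attain $\Gamma$, where $\omega$ is a state and $b=\Tr X$. Then
\begin{equation}\label{eq:split}
\Gamma=b\,(1-g(\omega))^2 .
\end{equation}
We first show that $\omega$ is close to $\cS$. By Eq.~\eqref{eq:Wbound}, every state in $\cS_0$ has $N\le d^{2\theta}$, so $b\ge\Gamma\ge d^{-2\theta}$. Let $J=\rho^{-1/2}X^P\rho^{-1/2}$. In the inequality $\Tr XW_{\mu,\nu}\le1$, take $\mu$ maximally mixed and let $\nu$ tend to an arbitrary pure state. This gives $J\le d^\theta\1$. Since $\Tr\rho(d^\theta\1-J)=d^\theta-b=O(\theta)$ and $\rho>0$, we obtain $J=\1+O(\theta)$ and $\omega^P=\rho+O(\theta)$.

For small $\theta$ we can therefore define
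\[
Y=\rho^{1/2}(\omega^P)^{-1/2}=\1+O(\theta),\qquad\tau=Y\omega Y^\dagger\in\cS .
\]
The operator $Y$ moves a purification of $\omega$ by $O(\theta)$ in norm. Hence $\sqrt{g(\omega)}\ge\sqrt{g(\tau)}-O(\theta)$, and so
\begin{equation}\label{eq:gomega}
g(\omega)\ge g(\tau)-O(\theta)\sqrt{g(\tau)} .
\end{equation}
Each ordered eigenvalue of $\tau^{BP}=Y\omega^{BP}Y^\dagger$ is $1+O(\theta)$ times the corresponding eigenvalue of $\omega^{BP}$. The same holds on $B$, because $(1-O(\theta))\omega^B\le\tau^B\le(1+O(\theta))\omega^B$. Such relative changes alter an entropy by $O(\theta)$, so $h(\omega)=h(\tau)+O(\theta)$.

To bound $b$, take $\nu$ proportional to $\rho^{1/(1-\theta)}$. Then $\nu^{1-\theta}=e^{\theta S(\rho)+O(\theta^2)}\rho$. Take $\mu$ to be $\omega^{BP}$ mixed with a vanishing amount of the maximally mixed state. In the limit, with inverses taken on the support, $\Tr XW_{\mu,\nu}\le1$ becomes
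\begin{align*}
b^{-1}e^{-\theta S(\rho)+O(\theta^2)}
&\ge\big\|(\omega^{BP})^{\theta/2}(\omega^B)^{-\theta/2}(\omega^{BP})^{1/2}\big\|_2^2\\
&\ge\Big(\Tr\big[(\omega^{BP})^{1+\theta/2}(\omega^B)^{-\theta/2}\big]\Big)^2\\
&\ge e^{\theta h(\omega)}.
\end{align*}
The second line is the Cauchy--Schwarz inequality with $(\omega^{BP})^{1/2}$. The third is Jensen's inequality for the weights $p_i|\langle e_i|f_j\rangle|^2$, where $(p_i,e_i)$ are the eigenpairs of $\omega^{BP}$ and the $f_j$ form an eigenbasis of $\omega^B\ox\1$. Thus
\[
\log b\le-\theta I(B:P)_\tau+O(\theta^2).
\]
Combining this with Eqs.~\eqref{eq:Gamma}, \eqref{eq:split} and \eqref{eq:gomega}, and with $\log(1-g)\le-g$, proves the lemma.\hfill\qedsymbol

\section{Auxiliary Lemmas and Known Results}

\begin{lemma}[Alicki--Fannes--Winter \cite{Winter16}]\label{lem:AFW}
If two states satisfy $\frac12\|\tau-\tau'\|_1\le\eta\le1$, then
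$|h(\tau)-h(\tau')|\le2\eta\log|P|+(1+\eta)\,h_2\big(\frac\eta{1+\eta}\big)$.
\end{lemma}

\begin{theorem}[Sturm \cite{Sturm}; Hoffman \cite{Hoffman}]\label{thm:sturm}
Let $\mathcal L$ be an affine space of real symmetric $N\times N$ matrices, and suppose that the set $\mathcal L_+$ of its positive semidefinite elements is nonempty. Uniformly over any bounded set of matrices $X\ge0$,
\[
\operatorname{dist}(X,\mathcal L_+)=O\big(\operatorname{dist}(X,\mathcal L)^{2^{1-N}}\big).
\]
If $X$ and all elements of $\mathcal L$ are diagonal, the exponent can be replaced by $1$.
\end{theorem}

A function is \emph{definable} in the real exponential field if its graph is described by a first-order formula using real constants, $+$, $\times$, $<$ and $\exp$.

\begin{theorem}[Wilkie \cite{Wilkie}; see also \cite{vdD}]\label{thm:omin}
The real exponential field is o-minimal. In particular, a definable function on an interval $(0,\gamma_0)$ is continuously differentiable on some $(0,\gamma_1)$, has a definable derivative there, and has a limit in $[-\infty,\infty]$ at $0$.
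\end{theorem}

\begin{theorem}[van den Dries--Macintyre--Marker \cite{DMM}; see also {\cite[Appendix A]{ADH}}]\label{thm:trans}
The ordered exponential field $\TT\supset\RR$ of logarithmic-exponential transseries has the following properties.
\begin{enumerate}
\item A first-order statement using real constants, $+$, $\times$, $<$ and $\exp$ holds in $\TT$ if and only if it holds in $\RR$.
\item The elements of $\TT$ are formal series $\sum_\fm c_\fm\fm$ with real coefficients, over an ordered multiplicative group of monomials. The sign of a series is that of the coefficient of its largest monomial.
\item $\TT$ is a directed union of Hahn fields, each consisting of all series with reverse well-ordered support in some subgroup of the monomials. Hence each coefficient of a product is a finite sum, and rescaling the coefficients of an element gives another element.
\item If $c>0$ is real, $\fm$ is a monomial and $\varepsilon$ is infinitesimal, then
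\[
\log\big(c\,\fm\,(1+\varepsilon)\big)=\log c+\log\fm+\sum_{k\ge1}\frac{(-1)^{k-1}}k\varepsilon^k,
\]
and all monomials occurring in $\log\fm$ are larger than $1$.
\item There is an infinitesimal monomial $t$ such that $\log(1/t)$ is also a monomial.
\end{enumerate}
\end{theorem}

Our direct part uses state splitting \cite{ADHW}. We include the standard argument, because we need a bound that is uniform in the state.

\begin{lemma}[State splitting]\label{lem:splitting}
For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$ and $D$, with the following property. For every $\tau\in\cS$ and every $n$, some code with $\log|M|\le\frac n2I(B:P)_\tau+C_\eta\sqrt n$ satisfies $\|\xi^{B^nK^nP^n}-\tau^{\ox n}\|_1\le\eta$.
\end{lemma}

\begin{proof}
Purify $\tau$ on $BK'P$, where $K'$ contains $K$. For $Y\in\{B,K',P\}$, let $\Pi_Y$ project onto the eigenvalues of $(\tau^Y)^{\ox n}$ that lie between $e^{-nS(Y)\pm u\sqrt n}$. By Chebyshev's inequality, each projection fails with probability $O(u^{-2})$, where the constant depends only on $D$. Apply all three projections and normalize. For large $u$, the resulting pure state $\psi$ is within $O(1/u)$ of the purification of $\tau^{\ox n}$, and
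\[
\Tr(\psi^{B^nP^n})^2=\Tr(\psi^{K'^n})^2\le2e^{-nS(BP)+u\sqrt n}.
\]
Take $|M|=\lceil e^{nI(B:P)/2+2u\sqrt n}\rceil$ and $|B_0|=\lceil\rank\Pi_B/|M|\rceil$, and embed the range of $\Pi_B$ in $MB_0$. If $|B_0|=1$, then $B_0$ is already decoupled from $P^n$. Otherwise $|B_0|\le2\rank\Pi_B/|M|$, and the decoupling inequality \cite{ADHW,HP} gives a unitary on $MB_0$ after which
\[
\Big\|\psi^{B_0P^n}-\frac{\1}{|B_0|}\ox\psi^{P^n}\Big\|_1^2
\le\frac{|B_0|\rank\Pi_P}{|M|}\Tr(\psi^{B^nP^n})^2\le4e^{-u\sqrt n}.
\]
If Alice and Bob start with a maximally entangled state on $A_0B_0$, their marginal on $B_0P^n$ is thus within $O(1/u)$ of that of the rotated $\psi$. By Uhlmann's theorem, a channel $A^nA_0\to MK'^n$ produces the rotated $\psi$ up to $O(u^{-1/2})$ in trace norm. Alice sends $M$ and discards the purifying part of $K'^n$. Bob undoes the unitary and the embedding. Choosing $u$ large in terms of $\eta$ and $D$ completes the proof.
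\end{proof}

\begin{thebibliography}{99}
\bibitem{BSST} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem, IEEE Trans. Inf. Theory \textbf{48}, 2637 (2002).
\bibitem{Winter04} A. Winter, ``Extrinsic'' and ``intrinsic'' data in quantum measurements, Commun. Math. Phys. \textbf{244}, 157 (2004).
\bibitem{BDHSW} C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, and A. Winter, The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels, IEEE Trans. Inf. Theory \textbf{60}, 2926 (2014).
\bibitem{BCR} M. Berta, M. Christandl, and R. Renner, The quantum reverse Shannon theorem based on one-shot information theory, Commun. Math. Phys. \textbf{306}, 579 (2011).
\bibitem{KL} Z. Baghali Khanian and D. Leung, Quantum reverse Shannon theorem revisited, arXiv:2504.07068.
\bibitem{HG} Y. Hamdi and D. G\"und\"uz, Remote channel synthesis, arXiv:2507.15757.
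\bibitem{DL} N. Datta and F. Leditzky, Second-order asymptotics for source coding, dense coding and pure-state entanglement conversions, arXiv:1403.2543.
\bibitem{CRBT} M. X. Cao, N. Ramakrishnan, M. Berta, and M. Tomamichel, Channel simulation: finite blocklengths and broadcast channels, arXiv:2212.11666.
\bibitem{BC} M. Berta and H.-C. Cheng, Second-order duality of entanglement-assisted quantum channel coding and simulation, arXiv:2612.24957.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, Channel coding rate in the finite blocklength regime, IEEE Trans. Inf. Theory \textbf{56}, 2307 (2010).
\bibitem{SF} Z. Song and K. Fang, Second-order classical capacity of several classes of quantum channels, arXiv:2612.05246.
\bibitem{Kuroiwa} K. Kuroiwa, Exponential strong converse for blind quantum data compression, arXiv:2609.38328.
\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. \textbf{10}, 1228 (2000).
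\bibitem{BTN} A. Ben-Tal and A. Nemirovski, \emph{Lectures on Modern Convex Optimization} (SIAM, 2001).
\bibitem{GBT} I. George, M. Berta, and M. Tomamichel, R\'enyi quantum conditional mutual information, arXiv:2612.34883.
\bibitem{BT} M. Berta and M. Tomamichel, The fidelity of recovery is multiplicative, IEEE Trans. Inf. Theory \textbf{62}, 1758 (2016).
\bibitem{Watrous} J. Watrous, \emph{The Theory of Quantum Information} (Cambridge University Press, 2018).
\bibitem{Winter16} A. Winter, Tight uniform continuity bounds for quantum entropies, Commun. Math. Phys. \textbf{347}, 291 (2016).
\bibitem{Hoffman} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Natl. Bur. Stand. \textbf{49}, 263 (1952).
\bibitem{Wilkie} A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. \textbf{9}, 1051 (1996).
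\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures} (Cambridge University Press, 1998).
\bibitem{DMM} L. van den Dries, A. Macintyre, and D. Marker, Logarithmic-exponential power series, J. London Math. Soc. \textbf{56}, 417 (1997).
\bibitem{ADH} M. Aschenbrenner, L. van den Dries, and J. van der Hoeven, \emph{Asymptotic Differential Algebra and Model Theory of Transseries} (Princeton University Press, 2017).
\bibitem{ADHW} A. Abeyesinghe, I. Devetak, P. Hayden, and A. Winter, The mother of all protocols: restructuring quantum information's family tree, Proc. R. Soc. A \textbf{465}, 2537 (2009).
\bibitem{HP} P. Hayden and J. Preskill, Black holes as mirrors: quantum information in random subsystems, JHEP \textbf{09}, 120 (2007).
\end{thebibliography}

\end{document}
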